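# PROJECTION LEARNING FOR ALMOST EVERY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the projection learning problem in the framework of Cucker and Smale. A compact class $W$ of functions is given. From a sample of size $m$, drawn from an unknown measure $\rho$, one has to find an element of $W$ that is nearly as good as the $L_2(\rho_X)$ projection $f_W$ of the regression function $f_\rho$ onto $W$. For classes with entropy numbers $O(n^{-r})$, $r>1/2$, the worst case excess error is of order $m^{-2r/(1+2r)}$ if $W$ is convex and of order $m^{-1/2}$ in general.

We ask what happens for almost every $f_\rho$, in the sense of prevalence. Suppose that the convex hull of $W$ has entropy numbers $O(n^{-r})$ in the uniform norm. If $r>1$, then almost every problem behaves like a regular parametric one, although $W$ may be infinite dimensional and need not be convex or smooth. The projection onto $W$ is differentiable at $f_\rho$, with a trace class derivative. The least squares estimator is asymptotically normal in $L_2(\rho_X)$ at the rate $\sqrt m$. Its excess error, multiplied by $m$, has exponential tails and converges in distribution to the squared norm of a Gaussian vector. For $1/2<r\le1$ we show that the sharp exponent is $r$, and that the rate $1/m$ already fails at $r=1$. No power decay of the entropy numbers of $W$ itself can replace the assumption on the convex hull.

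## 1. Introduction. Setting. Main results

Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$ with $|y|\le M$ a.e. We write $\mu=\rho_X$ for its marginal and $f_\rho$ for its regression function. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$, and $\|\cdot\|_\infty$ refers to $L_\infty(\mu)$. For a sample $\mathbf z=((x_1,y_1),\dots,(x_m,y_m))$ with distribution $\rho^m$, put
$$
\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Let $W$ be a compact subset of the unit ball of $\mathcal C(X)$. A minimizer $f_W$ of $\mathcal E$ over $W$ is a nearest point of $W$ to $f_\rho$. The *least squares estimator* $f_{\mathbf z,W}$ is any measurably chosen minimizer of $\mathcal E_{\mathbf z}$ over $W$. In the *projection learning problem* one does not assume that $f_\rho\in W$, and one judges an estimator $f_{\mathbf z}\in W$ by its *excess error* $\mathcal E(f_{\mathbf z})-\mathcal E(f_W)$.

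The entropy number $\epsilon_n(W,B)$ is the infimum of the radii of $2^n$ balls of the space $B$, centered in $W$, that cover $W$. As in Temlyakov's paper [T], $\mathcal S^r=\mathcal S^r(D)$ denotes the collection of classes bounded by $D$ with $\epsilon_n(W,\mathcal C(X))\le Dn^{-r}$, $n\ge1$. Two known results show the role of convexity (see [T, Section 2]).

**Theorem 1.1 [CS], [T].** *If $W\in\mathcal S^r$ is convex, then for $\eta\ge C(M,D,r)m^{-r/(1+r)}$*
$$
\rho^m\{\mathbf z:\mathcal E(f_{\mathbf z,W})-\mathcal E(f_W)\ge\eta\}\le e^{-c(M)m\eta}.
$$

**Theorem 1.2 [KT].** *If $r>1/2$ and $\eta\ge m^{-1/2}$, then*
$$
C_1e^{-c_1m\eta^2}\le\sup_{W\in\mathcal S^r}\ \inf_{f_{\mathbf z}\in W}\ \sup_\rho\ \rho^m\{\mathbf z:\mathcal E(f_{\mathbf z})-\mathcal E(f_W)\ge\eta\}\le C_2e^{-c_2m\eta^2}.
$$

For $r>1/2$, chaining improves the accuracy in Theorem 1.1 to $m^{-2r/(1+2r)}$ (see [K]). This cannot be improved uniformly in $\rho$, even for $f_\rho\in W$ [T, Theorem 1.2]. Recent bounds for convex classes in terms of Gaussian processes are given in [BM].

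There are several ways around the barrier $m^{-1/2}$ for nonconvex classes, which goes back to [LBW]. In [T, Section 3] convexity is replaced by closeness of $f_\rho$ to $W$. Mendelson [M] recovers the rates of the convex case for targets that stay away from the functions with several nearest points. Estimators that are allowed to leave $W$ also reach $m^{-2r/(1+2r)}$ [RST]. In each case the aim is to match the convex rate.

The lower estimates use specially placed regression functions. This suggests the following question. *Given $W$ and $\mu$, how does the least squares estimator behave for almost every $f_\rho$?*

We use the standard translation invariant meaning of "almost every" ([Ch], [HSY]). A Borel set $S\subset L_\infty(\mu)$ is *shy* if some compactly supported probability measure $\nu$ satisfies $\nu(S-g)=0$ for all $g\in L_\infty(\mu)$. Subsets of such sets are also called shy. A property holds for *almost every* $g$ if it fails only on a shy set. Shy sets have empty interior and are closed under countable unions. In finite dimension they are the Lebesgue null sets.

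Let $K$ be the closed convex hull of $W\cup(-W)$. Our only assumption is that, for some $D\ge1$,
$$
\epsilon_n(K,\mathcal C(X))\le Dn^{-r},\qquad n=1,2,\dots. \tag{1.1}
$$
It holds, with a suitable $D$, for every compact subset $W$ of a closed convex class $V\in\mathcal S^r$. Indeed, $K\subset[-1,1]f_0+(V-V)$ for any $f_0\in V$. In Theorems 1.3–1.5 the measure $\mu$ is arbitrary.

**Theorem 1.3.** *Assume (1.1), and let $1/2<\beta\le1$, $\beta<r$. For almost every $g\in L_\infty(\mu)$ and every $M$ there is $c>0$ with the following property. If $\rho_X=\mu$, $f_\rho=g$ and $|y|\le M$, then*
$$
\rho^m\{\mathbf z:\mathcal E(f_{\mathbf z,W})-\mathcal E(f_W)\ge\eta\}\le3\exp(-cm\eta^{1/\beta}),\qquad m\ge1,\quad\eta>0 .
$$

For every $r>1/2$ we have $\min(r,1)>2r/(1+2r)$. Thus the typical rate is better than the minimax rate of the convex case. For $r>1$ we can take $\beta=1$, and we get the accuracy $1/m$ with no logarithmic factor. In this range we can say much more.

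**Theorem 1.4.** *Assume (1.1) with $r>1$. Almost every $g\in L_\infty(\mu)$ has a nearest point $g_W\in W$ that is unique in $L_2(\mu)$. Moreover, there is a self-adjoint trace class operator $T=T_g\ge0$ on $L_2(\mu)$ such that, for any choice of nearest points $(g+\xi)_W$,*
$$
\|(g+\xi)_W-g_W-T\xi\|=o(\|\xi\|),\qquad \xi\to0\ \text{ in } L_2(\mu).
$$

The operator $T^{1/2}$ is Hilbert–Schmidt. Hence $(T^{1/2}\varphi)(x)=\langle k_x,\varphi\rangle$, where $\int\|k_x\|^2d\mu=\operatorname{tr}T$. Define
$$
Y_i:=(y_i-f_W(x_i))k_{x_i},\qquad S_m:=m^{-1/2}\sum_{i=1}^m(Y_i-EY_i).
$$
By the central limit theorem in Hilbert space, $S_m$ converges in distribution to a centered Gaussian vector $S$ in $L_2(\mu)$, which may be degenerate.

**Theorem 1.5.** *Assume (1.1) with $r>1$. For almost every $g\in L_\infty(\mu)$, and every $\rho$ with $\rho_X=\mu$, $f_\rho=g$ and bounded $y$, we have*
$$
\begin{aligned}
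\sqrt m\,(f_{\mathbf z,W}-f_W)&=T^{1/2}S_m+o_P(1)\quad\text{in }L_2(\mu),\\
m(\mathcal E(f_{\mathbf z,W})-\mathcal E(f_W))&=\|S_m\|^2+o_P(1),\\
m(\mathcal E_{\mathbf z}(f_W)-\mathcal E_{\mathbf z}(f_{\mathbf z,W}))&=\|S_m\|^2+o_P(1).
\end{aligned}
$$
*Here $o_P(1)$ tends to zero in probability. In addition, $mE(\mathcal E(f_{\mathbf z,W})-\mathcal E(f_W))\to E\|S\|^2<\infty$.*

The assumptions cannot be relaxed. Let $X$ be the Cantor set and $\mu$ its uniform measure. Let $\rho_g$ be the distribution of $(x,g(x)+\omega)$, where $x$ has distribution $\mu$ and $\omega$ is independent of $x$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Given an estimator $f_{\mathbf z}\in W$, call $g$ *$\beta$-slow* if the sequence $m^\beta(\mathcal E(f_{\mathbf z})-\mathcal E(f_W))$ is not bounded in probability under $\rho_g$.

**Theorem 1.6.** *(a) For each $r\in(1/2,1]$ there is a convex symmetric $W\in\mathcal S^r$ such that, for every estimator with values in $W$, the set of $r$-slow functions is not shy.*

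*(b) There is a compact $W$ with $\epsilon_n(W,\mathcal C(X))=O(n^{-r})$ for all $r$ such that, for every estimator with values in $W$ and every $\beta>1/2$, the set of $\beta$-slow functions is not shy.*

We mention the closest earlier work. In finite dimension Theorem 1.4 is Asplund's consequence [As] of Alexandrov's theorem [A]. Alexandrov derivatives on infinite dimensional spaces with a measure are studied in [BG]. For smooth finite dimensional models with a nondegenerate Hessian, asymptotic normality under misspecification is classical [W]. Faster rates outside the model are known in particular structured problems, such as monotone density estimation [J] and linear prediction over curved sets [HLGS]. Fraysse [F] used prevalence in the proper setting and found that, for classical estimators, the typical rate in a Besov space equals the minimax rate. In classification with an infinite VC class, the best rate of empirical risk minimization that holds for *every* fixed distribution is $o(m^{-1/2})$ [HX]. We know of no earlier result that gives the rate $1/m$, or a limit law, for general classes with power entropy.

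Section 2 contains the main new step. There we construct a bounded random function whose distribution changes very little when white noise is added to it. The construction uses the Wills functional in Hadwiger's integral form [H]; see [AHY] for its log-concavity and [Mo] for its relation to metric entropy. In Section 3 we pass from an average estimate to estimates at almost every point, by adapting Garsia's proof [G] of the maximal ergodic theorem. Section 4 deals with the estimator and uses generic chaining. Section 5 combines standard testing arguments (see [Ts]) with Baire's theorem. Section 6 gives examples.

The letters $C$ and $c$ denote positive constants that may change from line to line. By $U$ we denote the unit ball of $L_\infty(\mu)$.

## 2. Measures that absorb white noise

For $l\ge1$ let $E_l\subset L_2(\mu)$ be the space of functions that are constant on half-open dyadic cubes of side $2^{-l}$. These spaces are finite dimensional and increasing, and their union is dense. Let $\Pi_l$ be the orthogonal projection onto $E_l$, let $\Pi_0:=0$, and put $Q_l:=I-\Pi_l$. The norm of $Q_l$ on $L_\infty(\mu)$ is at most $2$.

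Let $G$ be the white noise on $L_2(\mu)$, that is, the centered Gaussian process with $EG(f)G(f')=\langle f,f'\rangle$. Put $w(A):=E\sup_{f\in A}G(f)$. With diameters taken in $L_2(\mu)$,
$$
\frac{\operatorname{diam}A}{\sqrt{2\pi}}\le w(A)\le C\Big(\operatorname{diam}A+\sum_{n\ge1}n^{-1/2}\epsilon_n(A,L_2(\mu))\Big). \tag{2.1}
$$
The first inequality follows from the case of two points. The second is Dudley's inequality [Ta].

In this section $F$ is a compact convex symmetric subset of $L_\infty(\mu)$ such that, for some $D>0$ and $r>1/2$,
$$
F\subset DU,\qquad\epsilon_n(F,L_\infty(\mu))\le Dn^{-r},\quad n\ge1. \tag{2.2}
$$
For a symmetric set $B$ write $\|\xi\|_B:=\sup_{f\in B}\langle\xi,f\rangle$. Let $\mathcal B_F$ be the Banach space obtained by completing $L_2(\mu)$ in the seminorm $\|\cdot\|_F$. Its elements are continuous functions on $F$. By (2.1) and dominated convergence, $w(Q_lF)\to0$. Hence $G$ is a random element of $\mathcal B_F$, namely the limit in mean of the standard Gaussian vectors $\Pi_lG\in E_l$.

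Let $\operatorname{Lip}_F$ be the set of 1-Lipschitz functions on $\mathcal B_F$, and define
$$
H_su(\xi):=Eu(\xi+\sqrt s\,G).
$$
The operators $H_s$ form a semigroup that preserves $\operatorname{Lip}_F$ and convexity. Clearly $H_su-u\le\sqrt s\,w(F)$ for $u\in\operatorname{Lip}_F$. We show that a suitable average of $H_su-u$ is much smaller.

**Theorem 2.1.** *Let $1/2<\beta\le1$ and $\beta<r$. There are a constant $C_0=C_0(r,\beta)$ and a compact convex set $\Omega\subset U$ in the closed linear span of $F$ with the following property. For each $s\in(0,1]$ some probability measure $\nu_s$ on $\Omega$ satisfies*
$$
\int(H_su-u)\,d\nu_s\le C_0Ds^\beta,\qquad u\in\operatorname{Lip}_F. \tag{2.3}
$$
*If $\beta=1$, then a single measure $\nu$ on $\Omega$ satisfies (2.3) for all $s>0$.*

We begin with two lemmas in a finite dimensional Euclidean space $L$. Fix $s>0$. For a compact convex set $A\subset L$, let $\pi_A$ be the nearest point map, and put
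$$
\Xi(A):=\ln\int_Le^{-\operatorname{dist}(x,A)^2/(2s)}dx,\qquad p_A(x):=e^{-\operatorname{dist}(x,A)^2/(2s)-\Xi(A)}.
$$

**Lemma 2.1.** *Let $B\subset L$ be compact, convex and symmetric. The function $t\mapsto\Xi(A+tB)$ is concave on $[0,\infty)$, and its right derivative at $0$ is*
$$
\partial(A,B):=\frac1s\int_L\|x-\pi_Ax\|_B\,p_A(x)\,dx .
$$

*Proof.* By duality,
$$
\tfrac12\operatorname{dist}(x,A+tB)^2=\max_{\theta\in L}\Big(\langle\theta,x\rangle-\sup_{a\in A}\langle\theta,a\rangle-t\|\theta\|_B-\tfrac12\|\theta\|^2\Big).
$$
The right side is jointly convex in $(x,t)$. Marginals of log-concave functions are log-concave [P], and this gives the concavity.

At $t=0$ the only maximizer is $\theta=x-\pi_Ax$. Therefore the right derivative of the maximum at $t=0$ equals $-\|x-\pi_Ax\|_B$. For $t\le1$ the difference quotients are $O(1+\|x\|)$ and the integrands have uniform Gaussian decay. So we may differentiate under the integral. □

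**Lemma 2.2.** *Let $u:L\to\mathbb R$ be 1-Lipschitz with respect to $\|\cdot\|_B$. Let $x$ have density $p_A$, and let $\gamma$ be an independent standard Gaussian vector in $L$. Then*
$$
Eu(\pi_Ax+\sqrt s\,\gamma)-Eu(\pi_Ax)\le\tfrac52\,s\,\partial(A,B).
$$

*Proof.* Put $u_t:=Eu(\cdot+\sqrt t\gamma)$. For $t>0$ this function is smooth, and $|\langle\nabla u_t,\theta\rangle|\le\|\theta\|_B$ for all $\theta$. Also $\nabla p_A(x)=-s^{-1}(x-\pi_Ax)p_A(x)$. The heat equation and integration by parts give
$$
\frac d{dt}\int u_tp_A=-\frac12\int\langle\nabla u_t,\nabla p_A\rangle\le\frac12\partial(A,B).
$$
Thus $E(u_s-u)(x)\le s\,\partial(A,B)/2$. The function $u_s-u$ is 2-Lipschitz with respect to $\|\cdot\|_B$, and $E\|x-\pi_Ax\|_B=s\,\partial(A,B)$. So replacing $x$ by $\pi_Ax$ adds at most $2s\,\partial(A,B)$. □

*Proof of Theorem 2.1.* By homogeneity we may assume $D=1$. Fix an integer $b$ with $b^{r-\beta}\ge8$. For $k\ge0$ put
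$$
n_k:=b^k,\qquad F_k:=F\cap n_k^{-r}U,\qquad t_k:=2^{-k-1}n_k^r,
$$
and let $\Omega:=\sum_{k\ge0}t_kF_k$. Then $F_0=F$, and $\Omega$ is a compact convex subset of $U$.

The set $F$ is covered by $2^{n_k}$ balls of radius $2n_k^{-r}$ centered in $F$. Since $F-F=2F$, it follows that
$$
F\ \text{ is covered by }2^{n_k}\text{ translates of }2F_k. \tag{2.4}
$$
Also $\epsilon_n(F_k,L_2(\mu))\le\min(n_k^{-r},2n^{-r})$, so (2.1) gives
$$
w(F_k)\le C(r)n_k^{1/2-r}. \tag{2.5}
$$

Choose $J$ with $n_J\le1/s<n_{J+1}$. We work in $L=E_l$, with $l$ to be chosen. For $0\le k\le J$ put
$$
B_k:=\Pi_lF_k,\qquad A_k:=\sum_{j=k}^{J-1}t_jB_j,\qquad\psi_k:=\partial(A_k,B_k),
$$
where $A_J=\{0\}$. Let $k<J$. By (2.4), the set $A_k=A_{k+1}+t_kB_k$ is covered by $2^{n_{k+1}}$ translates of $A_{k+1}+2t_kB_{k+1}$. The functional $e^\Xi$ is translation invariant and subadditive under coverings. We use this in the second of the following inequalities, and the concavity from Lemma 2.1 in the other two:
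$$
\begin{aligned}
t_k\psi_k&\le\Xi(A_k)-\Xi(A_{k+1})\\
&\le n_{k+1}+\Xi(A_{k+1}+2t_kB_{k+1})-\Xi(A_{k+1})\\
&\le n_{k+1}+2t_k\psi_{k+1}.
\end{aligned}
$$
The density $p_{A_J}$ is Gaussian, so $\psi_J=s^{-1/2}w(B_J)\le s^{-1/2}w(F_J)$. Iterating and using (2.5), we obtain
$$
\begin{aligned}
\psi_0&\le2b\sum_{k<J}4^kn_k^{1-r}+C(r)2^Jn_J^{1/2-r}s^{-1/2}\\
&\le2b\sum_{k<J}2^{-k}n_k^{1-\beta}+C(r)n_J^{1/2-\beta}s^{-1/2}\le C(r,\beta)s^{\beta-1}.
\end{aligned}
$$
This bound does not depend on $l$.

Let $x$ have density $p_{A_0}$. Since $A_0\subset\Pi_l\Omega$ and $\Omega$ is compact, the distribution of $\pi_{A_0}x$ is the image under $\Pi_l$ of a probability measure $\nu_s$ on $\Omega$. On $E_l$ the seminorms $\|\cdot\|_{B_0}$ and $\|\cdot\|_F$ coincide. Hence Lemma 2.2 gives, for all $u\in\operatorname{Lip}_F$,
$$
\int(H_su-u)\,d\nu_s\le\tfrac52s\psi_0+2\sup_{h\in\Omega}\|Q_lh\|_F+\sqrt s\,w(Q_lF).
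$$
The last two terms tend to zero as $l\to\infty$. Taking $l$ large proves (2.3).

Now let $\beta=1$. If $t=js$ with an integer $j$, then
$$
\int(H_tu-u)\,d\nu_s=\sum_{i=0}^{j-1}\int(H_s-I)H_{is}u\,d\nu_s\le C_0t .
$$
Let $\nu$ be a weak limit point of the measures $\nu_{2^{-n}}$ on the compact set $\Omega$. It satisfies this inequality for all dyadic rational $t>0$, and by continuity for all $t>0$. □

Let $\tau>0$. Applying (2.3) to $u(\tau\,\cdot)/\tau$, we also get
$$
\int(H_{\tau^2s}u-u)(\tau h)\,d\nu_s(h)\le C_0D\tau s^\beta. \tag{2.6}
$$

## 3. The projection at almost every point

For convex functions the average estimate implies a maximal inequality.

**Lemma 3.1.** *Let $\nu$ be a probability measure such that $\int(H_su-u)\,d\nu\le as$ for all $s>0$ and $u\in\operatorname{Lip}_F$. Then for every convex $u\in\operatorname{Lip}_F$ and $\lambda>0$*
$$
\nu\{h:\ H_tu(h)-u(h)>\lambda t\ \text{ for some }t>0\}\le a/\lambda .
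$$

*Proof.* Fix $s>0$ and put $v:=\max_{j\ge0}(H_{js}u-\lambda js)$. Only finitely many $j$ matter, because $H_tu\le u+\sqrt t\,w(F)$. The function $v$ is convex and belongs to $\operatorname{Lip}_F$. By Jensen's inequality $H_sv\ge v$ everywhere.

If $v(h)>u(h)$, then the maximum at $h$ is attained at some $j\ge1$. Since $v\ge H_{(j-1)s}u-\lambda(j-1)s$ everywhere,
$$
H_sv(h)\ge H_{js}u(h)-\lambda(j-1)s=v(h)+\lambda s .
$$
Therefore $\lambda s\,\nu\{v>u\}\le\int(H_sv-v)\,d\nu\le as$. As $s=2^{-n}$ decreases to zero, the sets $\{v>u\}$ increase to the set in the statement. □

We return to the class $W$. For $g\in L_2(\mu)$ and $f\in W$ define
$$
\Phi(g):=\max_{f'\in W}\big(2\langle g,f'\rangle-\|f'\|^2\big),\qquad\Delta_g(f):=\Phi(g)-2\langle g,f\rangle+\|f\|^2 .
$$
Then $\mathcal E(f)-\mathcal E(f_W)=\Delta_{f_\rho}(f)$. The function $\Phi$ is convex, and
$$
|\Delta_g(f)-\Delta_{g'}(f)|\le4\|g-g'\|. \tag{3.1}
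$$
Let $W(g,\eta):=\{f\in W:\Delta_g(f)\le\eta\}$.

**Lemma 3.2.** *Assume (1.1), and let $1/2<\beta\le1$, $\beta<r$. For almost every $g\in L_\infty(\mu)$ there is $\lambda<\infty$ such that*
$$
w(W(g,\eta))\le\lambda^{1/(2\beta)}\eta^{1-1/(2\beta)},\qquad\eta>0. \tag{3.2}
$$
*If $r>1$, then for almost every $g$ there are finite numbers $\lambda_0\ge\lambda_1\ge\dots$, tending to zero, such that*
$$
w(Q_NW(g,\eta))\le\sqrt{\lambda_N\eta},\qquad\eta>0,\quad N\ge0. \tag{3.3}
$$

*Proof.* Define
$$
\Psi_N(g,s):=E\sup_{f\in W}\big(2\sqrt s\,G(Q_Nf)-\Delta_g(f)\big).
$$
This quantity is nonnegative and continuous in $g$. By Jensen's inequality it is nondecreasing in $s$ and nonincreasing in $N$. Restricting the supremum to $W(g,\eta)$ gives
$$
2\sqrt s\,w(Q_NW(g,\eta))\le\eta+\Psi_N(g,s).
$$
So if $\Psi_N(g,s)\le\lambda s^\beta$ for all $s$, the choice $s=(\eta/\lambda)^{1/\beta}$ bounds $w(Q_NW(g,\eta))$ by the right side of (3.2). It remains to estimate $\Psi_N$.

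For $g_0\in L_\infty(\mu)$ and $F=Q_NK$, the function
$$
u(\xi):=\sup_{f\in W}\big(\xi(Q_Nf)+\langle g_0,f\rangle-\tfrac12\|f\|^2\big)
$$
is convex and belongs to $\operatorname{Lip}_F$. If $h$ is in the closed span of $F$, then $Q_Nh=h$, and so
$$
\Psi_N(g_0+h,s)=2(H_su-u)(h). \tag{3.4}
$$

*The case $\beta=1<r$.* By equicontinuity, $\omega_N:=\sup_{f\in K}\|Q_Nf\|_\infty\to0$. We have $\epsilon_n(Q_NK,L_\infty(\mu))\le\min(2Dn^{-r},\omega_N)$. Hence
$$
Q_NK\ \text{ satisfies (2.2) with exponent }r':=(1+r)/2\text{ and a constant }D_N\to0. \tag{3.5}
$$
Put $\lambda_N(g):=\sup_{s>0}\Psi_N(g,s)/s$. By Theorem 2.1, (2.6), Lemma 3.1 and (3.4), for every $N$ and $\tau>0$ there is a compactly supported probability measure $\nu$ on $\tau U$ such that
$$
\nu\{h:\lambda_N(g_0+h)>\lambda\}\le\frac{2C_0D_N}{\tau\lambda}\qquad\text{for all }g_0\text{ and }\lambda>0. \tag{3.6}
$$

Let $S$ be one of the Borel sets $\{\lambda_0=\infty\}$ or $\{\inf_N\lambda_N>1/n\}$. By (3.6), for each $k$ there is a compactly supported probability measure on $2^{-k}U$ that gives every translate of $S$ mass at most $2^{-k}$. The convolution of these measures has compact support and vanishes on every translate of $S$. Thus all these sets are shy. This proves (3.3), and (3.2) for $\beta=1$.

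*The case $\beta<1$.* Choose $\beta_1$ with $\beta<\beta_1<\min(r,1)$, and apply Theorem 2.1 to $F=K$ and $\beta_1$. Let $h_j$ be independent with distributions $\nu_{2^{-j}}$, and put $h:=\sum_{j\ge1}j^{-2}h_j$. The distribution of $h$ has compact support. Let $s_j:=j^{-4}2^{-j}$. Conditioning on all $h_i$ with $i\ne j$, and using (2.6) and (3.4), we get
$$
E\Psi_0(g_0+h,s_j)\le C2^{-j\beta_1}.
$$
So for every $g_0$ the series $\sum_js_j^{-\beta}\Psi_0(g_0+h,s_j)$ converges almost surely. We have $s_j\le32s_{j+1}$, and for $s\ge s_1$ we can use $\Psi_0\le2\sqrt s\,w(W)$. By monotonicity in $s$, it follows that $\sup_{s>0}s^{-\beta}\Psi_0(g_0+h,s)<\infty$ almost surely. □

For the rest of this section let $r>1$. By Alexandrov's theorem [A], a convex function on a finite dimensional space has a second order Taylor expansion at Lebesgue almost every point. Consider the set of $g$ for which the restriction of $\Phi(g+\cdot)$ to $E_N$ has no such expansion at $0$. It is a Borel set, since the Taylor coefficients are limits of difference quotients that are continuous in $g$. The uniform distribution on a ball of $E_N$ shows that it is shy.

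Call $g$ *regular* if it satisfies (3.3) and these expansions exist for all $N$. Then almost every $g$ is regular.

Fix a regular $g$ and a nearest point $f^*\in W$. For $t>0$ put
$$
W_t:=t^{-1}(W-f^*),\qquad\Gamma_t(v):=t^{-2}\Delta_g(f^*+tv),\quad v\in W_t .
$$
With $\kappa_N:=2\pi\lambda_N$, inequalities (2.1) and (3.3) give
$$
\|Q_Nv\|^2\le\kappa_N\Gamma_t(v),\qquad v\in W_t,\quad N\ge0. \tag{3.7}
$$
The case $N=0$ shows that $f^*$ is unique in $L_2(\mu)$. Define
$$
q_t(\xi):=\max_{v\in W_t}\big(2\langle\xi,v\rangle-\Gamma_t(v)\big)=t^{-2}\big(\Phi(g+t\xi)-\Phi(g)-2t\langle\xi,f^*\rangle\big).
$$
We call $v\in W_t$ an *$\varepsilon$-maximizer for $\xi$* if $2\langle\xi,v\rangle-\Gamma_t(v)\ge q_t(\xi)-\varepsilon$.

**Lemma 3.3.** *There is a self-adjoint operator $T\ge0$ with $\operatorname{tr}T\le\lambda_0$ such that $q(\xi):=\langle T\xi,\xi\rangle$ has the following property. Let $R>0$ and $\varepsilon\in(0,1]$. For all sufficiently small $t$ and all $\|\xi\|\le R$, we have $|q_t(\xi)-q(\xi)|\le\varepsilon$, and every $\varepsilon$-maximizer $v$ for $\xi$ satisfies*
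$$
\|v-T\xi\|\le(\kappa_0+3)\sqrt\varepsilon,\qquad|\Gamma_t(v)-q(\xi)|\le(q(\xi)+5)\sqrt\varepsilon. \tag{3.8}
$$

*Proof.* By (3.7), $0\le q_t(\xi)\le\kappa_0\|\xi\|^2$. So the linear term of the Taylor expansion on $E_N$ is $2\langle\xi,f^*\rangle$, and $q_t$ converges to a quadratic form uniformly on bounded subsets of $E_N$. These forms are consistent and uniformly bounded. They define a self-adjoint operator $T$ with $0\le T\le\kappa_0I$. By Fatou's lemma and Jensen's inequality,
$$
\operatorname{tr}(\Pi_NT\Pi_N)=Eq(\Pi_NG)\le\liminf_{t\to0}Eq_t(\Pi_NG)\le\sup_{t>0}t^{-2}\Psi_0(g,t^2)=\lambda_0 .
$$
Thus $\operatorname{tr}T\le\lambda_0$, and in particular $\Pi_NT\Pi_N\to T$ in norm.

Let $\|\xi\|\le R$. By (3.7), the maximizers for $\xi$ and for $\Pi_N\xi$ satisfy $\Gamma_t(v)\le4R^2\kappa_0$, and hence $\|Q_Nv\|\le2R\sqrt{\kappa_0\kappa_N}$. Therefore
$$
|q_t(\xi)-q_t(\Pi_N\xi)|\le4R^2\sqrt{\kappa_0\kappa_N}\qquad\text{for all }t .
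$$
Since $\kappa_N\to0$, we conclude that $q_t\to q$ uniformly on bounded subsets of $L_2(\mu)$.

Take $t$ so small that $|q_t-q|\le\varepsilon$ on the ball of radius $2R+1$. For an $\varepsilon$-maximizer $v$ and $\|e\|\le R+1$,
$$
q_t(\xi+\sqrt\varepsilon\,e)\ge q_t(\xi)-\varepsilon+2\sqrt\varepsilon\,\langle e,v\rangle .
$$
Replacing $q_t$ by $q$ and expanding, we obtain
$$
2\langle e,v-T\xi\rangle\le(q(e)+3)\sqrt\varepsilon .
$$
Unit vectors $e$ give the first inequality in (3.8). The choice $e=\pm\xi$ gives $|2\langle\xi,v\rangle-2q(\xi)|\le(q(\xi)+3)\sqrt\varepsilon$. Together with $|2\langle\xi,v\rangle-\Gamma_t(v)-q(\xi)|\le2\varepsilon$, this gives the second. □

*Proof of Theorem 1.4.* Let $g$ be regular and $\|\xi\|=1$. The nearest points to $g+t\xi$ are the functions $f^*+tv$, where $v$ is an exact maximizer for $\xi$. By Lemma 3.3, $\|v-T\xi\|\to0$ as $t\to0$, uniformly in $\xi$ and $v$. □

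## 4. Least squares estimators

For a function $\varphi$ on $Z$ write $L_{\mathbf z}(\varphi):=\int\varphi\,d\rho-\frac1m\sum_i\varphi(x_i,y_i)$.

We use two known facts about Talagrand's functionals
$$
\gamma_\alpha(A,d):=\inf\ \sup_{f\in A}\ \sum_{j\ge0}2^{j/\alpha}d(f,A_j),
$$
where the infimum is over subsets $A_j\subset A$ with $|A_0|=1$ and $|A_j|\le2^{2^j}$. The first is the majorizing measure theorem $\gamma_2(A,\|\cdot\|)\le Cw(A)$ [Ta]. The second is [D, Theorem 3.5]. Suppose that a process on a finite set $A$ satisfies
$$
\operatorname{Prob}\{|X_f-X_{f'}|\ge\sqrt p\,d_2(f,f')+p\,d_1(f,f')\}\le2e^{-p},\qquad p\ge0 .
$$
Then for $p\ge1$, with probability at least $1-e^{-p}$,
$$
\sup_{f,f'}|X_f-X_{f'}|\le C\big(\gamma_2(A,d_2)+\gamma_1(A,d_1)+\sqrt p\operatorname{diam}_{d_2}A+p\operatorname{diam}_{d_1}A\big). \tag{4.1}
$$

**Lemma 4.1.** *Let $A$ be a uniformly separable set of bounded Borel functions, contained in a set $F$ that satisfies (2.2). Let $1/2<\beta\le1$ and $\beta<r$. Suppose that bounded functions $\varphi_f$, $f\in A$, satisfy $|\varphi_f-\varphi_{f'}|\le\Lambda|f(x)-f'(x)|$ on a common set of full $\rho$-measure. Then for $p\ge1$, with probability at least $1-e^{-p}$,*
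$$
\sup_{f,f'\in A}|L_{\mathbf z}(\varphi_f-\varphi_{f'})|\le C(r,\beta)\Lambda\Big(w(A)\sqrt{p/m}+Dp/m+Dm^{-\beta}\Big).
$$
*The expectation of the left side satisfies the same bound with $p=1$.*

*Proof.* Every subset of $F$ contains a $4Dn^{-r}$-net, in $L_\infty(\mu)$, with at most $2^n$ points. Let $A'$ be such a net of $A$ for $n=m$. By separability, replacing $A$ by $A'$ almost surely changes the supremum by at most $C\Lambda Dm^{-r}$. Nets of $A'$ with $n=2^j<m$ give
$$
\gamma_1(A',\|\cdot\|_\infty)\le CD\sum_{2^j\le m}2^{j(1-r)}\le C(r,\beta)Dm^{1-\beta}.
$$
By Bernstein's inequality, (4.1) applies to $X_f=L_{\mathbf z}(\varphi_f)$ with $d_2=C\Lambda\|f-f'\|/\sqrt m$ and $d_1=C\Lambda\|f-f'\|_\infty/m$. The terms with $d_2$ are bounded by the majorizing measure theorem and (2.1). The bound for the expectation follows by integration. □

*Proof of Theorem 1.3.* Let $g$ satisfy (3.2). Apply Lemma 4.1 with $A=W(g,\eta)$, $F=K$, $\varphi_f=(f(x)-y)^2$ and $\Lambda=2(M+1)$. Denote the supremum by $\Sigma(\eta)$. Suppose that $\eta\le2(M+1)^2$ and $p:=cm\eta^{1/\beta}\ge1$. Then $m^{-\beta}\le c^\beta\eta$. So, with probability at least $1-e^{-p}$,
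$$
\Sigma(\eta)\le C(r,\beta,M)\big(\lambda^{1/(2\beta)}\sqrt c+Dc+Dc^\beta\big)\eta<\eta/2, \tag{4.2}
$$
provided $c$ is small enough.

The excess error is at most $(M+1)^2$. If it is at least $\eta$, then it lies in $[2^{j-1}\eta,2^j\eta)$ for some $j\ge1$ with $2^j\eta\le2(M+1)^2$. Since $\mathcal E_{\mathbf z}(f_{\mathbf z,W})\le\mathcal E_{\mathbf z}(f_W)$, this implies $\Sigma(2^j\eta)\ge2^{j-1}\eta$. By (4.2), for $p\ge1$ the probability in the theorem is at most $\sum_{j\ge1}e^{-2^jp}\le e^{-p}$. For $p<1$ the bound $3e^{-p}$ is trivial. □

**Remark 4.1.** For $r>1$ and $\beta=1$ the proof gives $c=c(r,M)/(\lambda_0(g)+D)$. By (3.6), any regression function can be randomly perturbed by at most $\tau\le1$ in $L_\infty(\mu)$ so that, with probability at least $1-\delta$, the expected excess error is at most $C(M,D,r)/(\tau\delta m)$ for all $m$ simultaneously. Here $M$ bounds the outputs of the perturbed problem.

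*Proof of Theorem 1.5.* Let $g$ be regular, so that $f^*=f_W$. Put
$$
t:=m^{-1/2},\qquad\hat v:=\sqrt m(f_{\mathbf z,W}-f^*),\qquad\zeta_m(v):=-\sqrt m\,L_{\mathbf z}\big((y-f^*(x))v(x)\big).
$$
Then $\Gamma_t(\hat v)$ is $m$ times the excess error. The point $\hat v$ maximizes over $W_t$ the function
$$
J_m(v):=m\big(\mathcal E_{\mathbf z}(f^*)-\mathcal E_{\mathbf z}(f^*+tv)\big)=2\zeta_m(v)-\Gamma_t(v)+L_{\mathbf z}(v^2).
$$

Define $\xi=\xi_{m,N}\in E_N$ by $\langle\xi,v\rangle=\zeta_m(\Pi_Nv)$. We have $E\zeta_m(v)^2\le(M+1)^2\|v\|^2$ and $\langle S_m,v\rangle=\zeta_m(T^{1/2}v)$. Summing over an orthonormal basis, we get, for all $m$,
$$
E\|\xi\|^2\le(M+1)^2\dim E_N,\qquad Eq(\xi)\le(M+1)^2\operatorname{tr}T, \tag{4.3}
$$
$$
E\|S_m-T^{1/2}\xi\|^2\le(M+1)^2\operatorname{tr}(Q_NTQ_N). \tag{4.4}
$$
The right side of (4.4) tends to zero as $N\to\infty$.

For fixed $R$ let $V:=\{v\in W_t:\Gamma_t(v)\le R\}$, and put
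$$
e_{m,N}:=\sup_{v\in V}\big|J_m(v)-2\langle\xi,v\rangle+\Gamma_t(v)\big|\le2\sup_{v\in V}|\zeta_m(Q_Nv)|+\sup_{v\in V}|L_{\mathbf z}(v^2)|.
$$
We estimate both terms by Lemma 4.1 with $\beta=1$. For the first, take $A=Q_NW(g,R/m)$, $F=Q_NK$ and $\varphi_f=(y-f^*)f$. By (3.3) and (3.5),
$$
E\sup_{v\in V}|\zeta_m(Q_Nv)|\le C(r,M)\big(\sqrt{\lambda_NR}+D_N\big).
$$
For the second, take $A=W(g,R/m)$, $F=K$ and $\varphi_f=(f-f^*)^2$. The Lipschitz constant is $\Lambda_m=2\sup_{f\in A}\|f-f^*\|_\infty$. It tends to zero, because $W$ is compact in $L_\infty(\mu)$ and $f^*$ is the only minimizer. So
$$
E\sup_{v\in V}|L_{\mathbf z}(v^2)|\le C(r)\Lambda_m\big(\sqrt{\lambda_0R}+D\big)\to0 .
$$
We have proved that, for every $R$,
$$
\lim_{N\to\infty}\limsup_{m\to\infty}Ee_{m,N}=0. \tag{4.5}
$$

Fix $\delta>0$. By (4.3) and the bound of Theorem 1.3 with $\beta=1$, there are $R_0$ and $R\ge2R_0+5$ such that each of the events $q(\xi)>R_0$ and $\Gamma_t(\hat v)>R$ has probability at most $\delta$, for all $m$ and $N$. Next fix $\varepsilon\in(0,1]$. Choose $N$ by (4.4) and (4.5), and then $R_1$ by (4.3), so that for all large $m$, with probability at least $1-5\delta$,
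$$
\hat v\in V,\quad q(\xi)\le R_0,\quad e_{m,N}\le\varepsilon/2,\quad\|S_m-T^{1/2}\xi\|\le\varepsilon,\quad\|\xi\|\le R_1 .
$$

On this event apply Lemma 3.3 with radius $R_1$, taking $m$ large. An exact maximizer $v_0$ for $\xi$ satisfies $\Gamma_t(v_0)\le2R_0+5$, so $v_0\in V$. Hence
$$
2\langle\xi,\hat v\rangle-\Gamma_t(\hat v)\ge J_m(\hat v)-\varepsilon/2\ge J_m(v_0)-\varepsilon/2\ge q_t(\xi)-\varepsilon .
$$
Thus $\hat v$ is an $\varepsilon$-maximizer, and $|J_m(\hat v)-q_t(\xi)|\le\varepsilon/2$. Since $q(\xi)=\|T^{1/2}\xi\|^2$, Lemma 3.3 now gives
$$
\|\hat v-T^{1/2}S_m\|+\big|\Gamma_t(\hat v)-\|S_m\|^2\big|+\big|J_m(\hat v)-\|S_m\|^2\big|\le C(\kappa_0,R_0)\sqrt\varepsilon .
$$
The number $R_0$ does not depend on $\varepsilon$. As $\varepsilon$ and $\delta$ are arbitrary, the three expansions follow.

Finally, the variables $\Gamma_t(\hat v)$ have uniform exponential tails by Theorem 1.3, and they converge in distribution to $\|S\|^2$. So their expectations converge to $E\|S\|^2$. □

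## 5. Lower estimates

We identify the Cantor set with $\{-1,1\}^{\mathbb N}$. The square root of the noise density has a derivative of $L_2(\mathbb R)$ norm $\pi/2$. Hence the Hellinger distance between $\rho_g$ and $\rho_{g'}$ is at most $\frac\pi2\|g-g'\|$. Its square is subadditive under products, so the total variation distance satisfies
$$
\operatorname{TV}(\rho_g^m,\rho_{g'}^m)\le2\sqrt m\,\|g-g'\|. \tag{5.1}
$$
When this is at most $1/2$, the two error probabilities of any test between $g$ and $g'$ add up to at least $1/2$.

Fix $\beta$ and an estimator $f_{\mathbf z}\in W$. Put
$$
O_n:=\big\{g\in L_\infty(\mu):\ \rho_g^m\{\Delta_g(f_{\mathbf z})>nm^{-\beta}\}>1/16\ \text{ for some }m\big\}.
$$
These sets decrease, and they are open by (3.1) and (5.1). Every element of $\bigcap_nO_n$ is $\beta$-slow.

**Lemma 5.1.** *Suppose that for every compactly supported probability measure $\nu$, every $\tau>0$ and every $n$, there are $m$ and $\theta\in\tau U$ such that*
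$$
\int\rho_{h+\theta}^m\{\Delta_{h+\theta}(f_{\mathbf z})>nm^{-\beta}\}\,d\nu(h)\ge1/7. \tag{5.2}
$$
*Then $\bigcap_nO_n$ is not shy.*

*Proof.* Inequality (5.2) implies $\nu(O_n-\theta)\ge1/7-1/16>1/16$. Fix $\nu$. The set $\{g:\nu(O_n-g)>1/16\}$ is open by Fatou's lemma. It is dense, by the assumption applied to the translates of $\nu$. By Baire's theorem some $g$ belongs to all these sets. Then $\nu(\bigcap_nO_n-g)\ge1/16$. □

*Proof of Theorem 1.6(a).* Let $\chi_{kj}$, $k\ge0$, $1\le j\le2^k$, be the Haar functions with values $0,\pm1$. On the Cantor set they are continuous, and $\|\chi_{kj}\|^2=2^{-k}$. Write $g_{kj}:=2^k\langle g,\chi_{kj}\rangle$. Put $a_k:=(1-2^{-r})2^{-kr}$ and
$$
W:=\Big\{\sum_{k,j}c_{kj}\chi_{kj}:\ |c_{kj}|\le a_k\Big\}.
$$
This convex symmetric set lies within $2^{-kr}$ of a subspace of $\mathcal C(X)$ of dimension less than $2^k$. By Carl's inequality [C], Kolmogorov widths $O(n^{-r})$ imply entropy numbers $O(n^{-r})$. So $W\in\mathcal S^r$.

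We check (5.2) with $\beta=r$. We may decrease $\tau$, and we assume $\tau\le1/8$. The support of $\nu$ is compact in $L_2(\mu)$. So we can choose $k$ such that $a_k\le\tau/2$ and, for each $h$ in the support, $|h_{kj}|>\tau/2$ for at most $2^k/16$ indices $j$. Put
$$
m:=\lfloor2^k/(64\tau^2)\rfloor,\qquad\theta_\sigma:=\tau\sum_j\sigma_j\chi_{kj},\qquad\sigma\in\{-1,1\}^{2^k}.
$$
Call $j$ *wrong* if $\sigma_j(f_{\mathbf z})_{kj}\le0$. By (5.1), changing one sign $\sigma_j$ changes $\rho^m_{h+\theta_\sigma}$ by at most $1/2$ in total variation. Therefore the proportion of wrong indices, averaged over $\sigma$, $h$ and $\mathbf z$, is at least $1/4$. Fix $\sigma$ for which its average over $h$ and $\mathbf z$ is at least $1/4$. With probability at least $1/7$ the proportion is then at least $1/8$.

For $g=h+\theta_\sigma$, the quantity $\Delta_g(f_{\mathbf z})$ is a sum of nonnegative contributions of the separate coefficients. A wrong index with $|h_{kj}|\le\tau/2$ has $\sigma_jg_{kj}\ge\tau/2\ge a_k$, and it contributes at least
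$$
2^{-k}\big(g_{kj}^2-(|g_{kj}|-a_k)^2\big)\ge2^{-k}a_k\tau/2 .
$$
Hence, with probability at least $1/7$,
$$
m^r\Delta_g(f_{\mathbf z})\ge m^ra_k\tau/32\ge c(r)\tau^{1-2r}.
$$
Since $r>1/2$, this exceeds $n$ for small $\tau$. □

*Proof of Theorem 1.6(b).* Let $N_k:=2^{k^2}$, and let $\phi_{kj}$, $k\ge1$, $1\le j\le N_k$, be distinct coordinate functions. They are orthonormal. Define
$$
W:=\Big\{\sum_{k\ge1}2^{-k}\phi_{k,j_k}:\ 1\le j_k\le N_k\Big\}.
$$
This compact set is covered by $2^{k^3}$ balls of radius $2^{1-k}$. So its entropy numbers are $O(n^{-r})$ for every $r$. All its elements have the same norm. Writing now $g_{kj}:=\langle g,\phi_{kj}\rangle$, we have
$$
\Delta_g(f)=2\sum_k2^{-k}\big(\max_jg_{kj}-g_{k,j_k}\big).
$$

Let $\nu$ have compact support in $RU$, and let $k$ be large. Then $|h_{kl}|\le\tau/8$ for all $l$ and all $h$ in the support. By Bessel's inequality there are $i\ne j$ with $\int(h_{ki}^2+h_{kj}^2)\,d\nu\le2R^2/N_k$. Put $b:=4RN_k^{-1/2}$. By Markov's inequality, $|h_{ki}-h_{kj}|\le b$ with $\nu$-probability at least $3/4$. Let
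$$
\theta_\pm:=\tfrac\tau2(\phi_{ki}+\phi_{kj})\pm b(\phi_{ki}-\phi_{kj}),\qquad m:=\lfloor1/(128b^2)\rfloor .
$$
For large $k$ we have $\theta_\pm\in\tau U$.

Suppose $|h_{ki}-h_{kj}|\le b$. At level $k$, the coefficient of $h+\theta_+$ with index $i$ exceeds all the others by at least $b$. The same is true for $h+\theta_-$ and the index $j$. By (5.1), the two probabilities that $f_{\mathbf z}$ misses the best index add up to at least $1/2$.

Averaging over $\nu$, we find a sign for which $\Delta_{h+\theta_\pm}(f_{\mathbf z})\ge2^{1-k}b$ with probability at least $3/16>1/7$. For $\beta>1/2$ we have $m^\beta2^{-k}b\asymp2^{-k}N_k^{\beta-1/2}\to\infty$. So (5.2) holds for large $k$. □

## 6. Some examples

**Example 1.** Let $W$ be any closed subset of the unit ball of the Hölder space $C^\alpha([0,1]^d)$. Then (1.1) holds with $r=\alpha/d$. For $\alpha>d$, Theorems 1.3–1.5 apply for every marginal measure, whatever additional constraints define $W$. The estimator uses neither $\mu$ nor $r$. There is no conflict with the minimax rate $m^{-2\alpha/(2\alpha+d)}$ for $f_\rho$ in the ball, because compact subsets of an infinite dimensional space are shy [HSY].

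The same conclusions hold for compact subsets of the classes $W^r(\mathcal L)$ of [T] with $r>1$, after normalization. These classes are defined by approximation from linear subspaces. The approximation errors do not change when we pass to the symmetric convex hull, so (1.1) follows from Carl's inequality.

**Example 2.** The operator $T$ can have infinite rank. Let $\phi_j$ be the coordinate functions on the Cantor set, and let
$$
W:=\Big\{\sum_jc_j\phi_j:\ \sum_j4^jc_j^2\le1\Big\}.
$$
The Kolmogorov widths of $W$ decay exponentially, so (1.1) holds for every $r$. Put $g_j:=\langle g,\phi_j\rangle$, and suppose $\sum_j4^jg_j^2>1$. Then $g_W$ has coefficients $c_j=g_j/(1+\gamma4^j)$ for some $\gamma>0$. Differentiating the constraint shows that, on the closed span of the $\phi_j$,
$$
T\xi=B\xi-\frac{\langle Bv,\xi\rangle}{\langle Bv,v\rangle}Bv,\qquad B:=\operatorname{diag}\big((1+\gamma4^j)^{-1}\big),\quad v:=(4^jc_j)_j .
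$$
So the rate $1/m$ does not come from the problem being locally finite dimensional.

**Example 3.** "Almost every" cannot be replaced by "generic in the sense of Baire". With the same $\phi_j$, let $W:=\{\sum_j\pm2^{-j}\phi_j\}$. Again (1.1) holds for every $r$, so the excess error of least squares is $O(1/m)$ for almost every $g$.

Now take any estimator with values in $W$, any $\beta>1/2$, any $g$ and any $\tau>0$. Choose $j$ with $|\langle g,\phi_j\rangle|\le\tau/2$, and change this coefficient to $\pm b$, where $b\le\tau/2$. Let $m=\lfloor1/(64b^2)\rfloor$. By (5.1), for one of the two signs the excess error is at least $2^{2-j}b$ with probability at least $1/4$. Letting $b\to0$, we see that each set $O_n$ of Section 5 is dense. Thus the $\beta$-slow functions contain a dense $G_\delta$ set, although for least squares and $\beta\le1$ they form a shy set.
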